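# Approximation Algorithms and Hardness for Partition Vertex Deletion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bera, Gupta, Kumar and Roy showed that splitting the edges of a graph into $r$ classes, each with its own coverage requirement, makes the approximability of `Partial Vertex Cover` $\Theta(\log r)$. We ask which other vertex deletion problems tolerate a partition of the edges this well. In `Partition-FVS`, we delete a minimum cost set of vertices so that class $i$ retains at most $t_i$ independent cycles. This problem contains theirs, and we give a deterministic $(1+o(1))\ln r$-approximation for it. The leading constant is optimal unless P=NP.

We then require every class to be left with a fixed nontrivial graph property that is closed under vertex deletion and edge contraction and is determined by blocks. Exactly three cases arise. The property "edgeless" gives `Vertex Cover`. Every other property that allows only cliques as blocks has approximation threshold $(1+o(1))\ln r$. Every remaining property is NP-hard to approximate within $r^{\Omega(1)}$. For cacti, outerplanar graphs and graphs of treewidth at most $\eta$, for fixed $\eta\ge2$, the best randomized ratio is $\Theta(r)$ unless NP $\subseteq$ BPP.

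## 1 Introduction

In a vertex deletion problem we are given a graph $G=(V,E)$ with costs $c:V\to\mathbb Z^+$, and we look for a cheapest set of vertices whose removal leaves a graph of a prescribed kind. `Vertex Cover` asks that no edge remain, and `Feedback Vertex Set` asks that no cycle remain. Bera, Gupta, Kumar and Roy [4] introduced the `Partition-VC` problem, in which $E$ is partitioned into classes $P_1,\dots,P_r$ and a given number of edges of each class must be covered. Solving the classes one at a time loses a factor of order $r$. They showed that the right loss is only $\Theta(\log r)$.

We ask how far this saving extends. Write $G_i=(V,P_i)$. The *cycle rank* $\nu(H)$ of a graph $H$ is $|E(H)|-|V(H)|$ plus the number of components of $H$. In the `Partition-FVS` problem we are also given integers $t_i\ge0$, and we want a minimum cost set $S$ with
$$\nu(G_i-S)\le t_i\qquad\text{for all } i.$$
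`Partition-VC` is a special case. For each $i$, add a prohibitively expensive vertex and join it to all of $V$ by edges of class $i$. The cycle rank left in class $i$ is then the number of its original edges that remain uncovered.

We give a deterministic polynomial time algorithm for `Partition-FVS` with ratio $\ln r+O(1+\sqrt{\ln r})$. When all $t_i$ are zero, the ratio is $\ln\Delta+23$, where $\Delta\le r$ is the largest number of classes that meet at a vertex.

We also show that the saving ends just beyond forests. Call a graph property $\Pi$ *admissible* if:

- it contains $K_1$ but not every graph;
- it is closed under vertex deletion and edge contraction;
- it contains every graph all of whose blocks are in $\Pi$.

Examples are forests, cacti, outerplanar graphs, graphs of treewidth at most $\eta$, planar graphs and chordal graphs. Another example is the *block graphs*, in which every block is a clique. The `Partition-Π-Deletion` problem asks for a minimum cost set $S$ with $G_i-S\in\Pi$ for all $i$. Every fixed admissible $\Pi$ falls into one of three cases.

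1. If $\Pi$ contains only edgeless graphs, the problem is `Vertex Cover` on $G$ and has a 2-approximation.
2. If $\Pi$ contains $K_2$ and consists of block graphs, there is a $(\ln r+O_\Pi(1))$-approximation. A ratio of $(1-\varepsilon)\ln r$ is NP-hard.
3. Otherwise a ratio of $r^{\alpha}$ is NP-hard for all large $r$, where $\alpha>0$ is an absolute constant. If $\Pi$ contains all cycles, even a ratio of $\alpha r$ is impossible unless NP $\subseteq$ BPP.

For minor-closed properties of bounded treewidth, a single class has a randomized constant factor approximation [18]. So for cacti, outerplanar graphs and treewidth $\eta\ge2$, solving the classes one at a time is optimal up to a constant factor, unless NP $\subseteq$ BPP.

**Our Techniques:** As in [4], we use knapsack cover inequalities [6] and check only those that the rounding needs. The rounding of [4] satisfies each class with constant probability in one round. That fails here, since a class may consist of many disjoint cycles, all of which must be hit.

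Instead, we split each class into two parts. We repeatedly remove a set of degree-two vertices that lie on exactly the same cycles and carry substantial LP value. The removed sets are disjoint, so they are cheap to repair. Our main structural lemma concerns the part that remains. It shows that *one* knapsack cover inequality keeps almost all of its strength under further deletions, until the requirement of that part is met. A greedy algorithm then handles both parts of all classes with a single potential.

The hardness results rest on one observation. A block that is not a clique yields a connection that breaks only when two specified vertices are both deleted. A ring of such connections expresses a `Label Cover` constraint.

**Related Work:** Hong and Kao [12] gave a deterministic $3H_r$-approximation for `Partition-VC`, where $H_r$ is the harmonic number. Inamdar and Varadarajan [13] and Chekuri et al. [7] extended the logarithmic bound to set systems with good LP roundings. In these results each requirement is a lower bound on a coverage function. For general submodular requirements, the $O(\log r)$ guarantee of [7] meets the requirements only approximately.

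Deletion problems on edge-partitioned graphs have been studied in parameterized complexity under the name *simultaneous deletion*, following Cai and Ye [5]. Agrawal et al. [2] treat forests, and Saito and Tamura [17] treat bounded cycle rank. The algorithm of [2] also sets degree-two paths aside, by branching, and hits them later. The best earlier approximation ratios that we know for `Partition-FVS` come from general tools. They are $O(\log|V|)$, from Wolsey's greedy algorithm [19], and $2r$ when all $t_i=0$, from applying [3] to each class.

Our LP is of Wolsey's type and is related to the feedback vertex set LP of Chudak et al. [8]. Greedily decreasing the cost of a final repair is the idea behind Zelikovsky's relative greedy algorithm [20]. The passage from block graphs to forests is due to Agrawal et al. [1]. Our linear lower bound uses the sparsification of `Label Cover` by Laekhanukit [14], with the union bound analysis of Manurangsi [15].

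Section 2 proves the lower bounds. Section 3 gives the algorithm and extends it to block graphs. Section 4 lists open questions. Graphs are simple unless stated otherwise.

## 2 Hardness of the `Partition-Π-Deletion` problem

Throughout this section $\Pi$ is admissible. The logarithmic bound follows from the usual reduction from `Set Cover`, as in [2, 4].

**Theorem 1.** *Suppose $\Pi$ contains $K_2$ and consists of block graphs. For every $\varepsilon>0$, it is NP-hard to approximate `Partition-Π-Deletion` within $(1-\varepsilon)\ln r$, where $r$ is part of the input. The same holds for `Partition-FVS`.*

*Proof.* `Set Cover` with $r$ elements is NP-hard to approximate within this factor [9]. Create a vertex for each set. Let class $i$ be a cycle of length at least four through the sets containing element $i$, with at least one new vertex between consecutive sets. All costs are one.

The cycle is not in $\Pi$, whereas every forest is. So a solution is a set of vertices that meets all the cycles. Any new vertex in a solution can be replaced by a set on the same cycle, which gives a set cover. Taking $\Pi$ to be the forests proves the last statement. ∎

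The rest of the section proves the following.

**Theorem 2.** *There are absolute constants $\alpha>0$ and $r_0$ such that the following hold for every fixed $r\ge r_0$.*

*(a) If $\Pi$ contains a graph that is not a block graph, it is NP-hard to approximate `Partition-Π-Deletion` within $r^\alpha$.*

*(b) If $\Pi$ contains all cycles, no randomized polynomial time algorithm has ratio $\alpha r$, even for unit costs, unless NP $\subseteq$ BPP.*

A `Label Cover` instance is a simple $D$-regular bipartite graph with $N$ vertices on each side, together with a map $\pi_e:\mathbb Z_q\to\mathbb Z_q$ for each edge $e$. A labeling of the vertices by $\mathbb Z_q$ satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition [10, 16]. There is $\gamma\in(0,1]$ such that, for every fixed $q=7^p$ with $p\ge1$, it is NP-hard to distinguish value $1$ from value at most $q^{-\gamma}$ on instances with $D\le q^2$. The standard instances have left degree $3^p$ and right degree $5^p$. Replacing each vertex by as many copies as its degree makes them $15^p$-regular and preserves the value.

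Both reductions use the same gadget. We start with a set of vertices called *variables*. A *bead* is a pair $(Y,z)$, where $Y$ is a nonempty set of variables and $z\notin Y$ is a variable. A set *breaks* the bead if it contains $z$ and meets $Y$. A *necklace* is a nonempty list of beads. Suppose we have necklaces arranged in $r$ groups, and no variable occurs twice in one group.

Fix a graph $F\notin\Pi$ with as few edges as possible. It has an edge $f$, and the graph $F\setminus f$ obtained by deleting this edge is in $\Pi$. For a necklace with $\ell$ beads, take a new copy of $F\setminus f$. Call the ends of $f$ in this copy $p_0$ and $p_\ell$, and add new vertices $p_1,\dots,p_{\ell-1}$. For the $j$th bead $(Y,z)$, join $p_{j-1}$ to $p_j$ by two paths:

- the first has $z$ as its only inner vertex;
- the second runs through all of $Y$, with a new vertex between consecutive variables.

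The resulting *bead graph* is a cycle, and it is $C_4$ when $|Y|=1$. When $Y=\{y\}$ we also allow the variant with the extra edge $yz$. This is a *diamond*, that is, $K_4$ minus an edge. All new vertices are *private* to the necklace. The edges built for group $i$ form $P_i$.

**Lemma 1.** *Suppose all bead graphs are in $\Pi$. A set of variables that breaks a bead of every necklace is feasible. Conversely, if a feasible set contains no private vertex of some necklace, then it breaks a bead of that necklace.*

*Proof.* The gadgets of one group are vertex-disjoint. Each is a ring of pieces, namely $F\setminus f$ and the bead graphs. A cycle either stays in one piece or crosses every piece, and a broken bead cannot be crossed. So if a bead is broken, every remaining block is an induced subgraph of a piece and belongs to $\Pi$. This proves the first statement.

Now suppose no private vertex is deleted and no bead is broken. Then a path from $p_0$ to $p_\ell$ through the beads survives. Delete everything except this path and $F\setminus f$, and contract the path to one edge. We obtain $F\notin\Pi$, so the set was not feasible. ∎

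*Proof of Theorem 2(a).* We first show that $\Pi$ contains $C_4$ or the diamond. Some member of $\Pi$ has a cycle whose vertex set is not a clique. Take a shortest such cycle. If it has no chord, it contracts to $C_4$. Otherwise a chord splits it into two shorter cycles, both of which span cliques. The ends of the chord and two nonadjacent vertices of the cycle then induce a diamond. We use whichever of the two graphs is in $\Pi$ as the bead graph.

For each left vertex $u$ and $a\in\mathbb Z_q$, create a variable $(u,a)$ of cost $q$. For each right vertex $w$ and $b,j\in\mathbb Z_q$, create a variable $(w,b,j)$ of cost $1$. For each edge $e=uw$ and each $s\in\mathbb Z_q$, create a necklace with the beads
$$\big(\{(u,a)\},\ (w,\pi_e(a),a+s)\big),\qquad a\in\mathbb Z_q .$$
Split the edges into $D$ perfect matchings, and make one group for each matching and each $s$. There are at most $q^3$ groups, and no variable occurs twice in a group. No pair of variables occurs in two beads, so the constructed graph is simple. Each private vertex costs more than all the variables together, so an optimal solution uses only variables.

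If a labeling satisfies all edges, take $(u,a)$ for the label $a$ of each $u$, and all $(w,b,j)$ for the label $b$ of each $w$. By Lemma 1 this is feasible, and it costs $2qN$.

Conversely, consider a feasible set of variables of cost $\lambda qN$. Let $L(v)$ be the set of its variables that belong to the vertex $v$. At most $N/4$ left vertices have $|L(u)|>4\lambda$, and at most $N/4$ right vertices have $|L(w)|>4\lambda q$. So at least half of the edges have neither kind of end.

Fix such an edge $uw$. By Lemma 1, each of its $q$ necklaces has a broken bead. These beads give $q$ distinct pairs in $L(u)\times L(w)$ whose labels satisfy the edge. Label every vertex $v$ according to a uniformly random member of $L(v)$. The edge is then satisfied with probability at least $q/(16\lambda^2q)$. Hence the value is at least $1/(32\lambda^2)$.

If the value is at most $q^{-\gamma}$, we get $\lambda\ge q^{\gamma/2}/6$, so the gap is at least $q^{\gamma/2}/12$. Given $r$, choose the largest $q=7^p$ with $q^3\le r$, and pad the instance with classes that each consist of one new edge. For large $r$ the gap exceeds $r^{\gamma/7}$. ∎

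*Proof of Theorem 2(b).* Put $\beta=\gamma/8$ and assume $\beta r\ge2\mathrm e$. Choose $q=7^p\ge r$ with $4\mathrm e r^2q^{-\gamma/2}\le1/16$. The variables are the pairs $(v,a)$ of a vertex and a label. All variables and private vertices have cost one.

For each $i\le r$ and each left vertex, independently sample a uniformly random edge at that vertex. Among the samples with the same $i$ and the same right end, keep only one. For each kept sample $e=uw$, put into group $i$ a necklace with the beads
$$\big(\{(u,a):\pi_e(a)=b\},\ (w,b)\big),\qquad b\in\pi_e(\mathbb Z_q).$$
The kept samples of a group form a matching, so Lemma 1 applies. An instance of value $1$ always yields a solution of cost $2N$.

Now let the value be at most $q^{-\gamma}$. The expected number of discarded samples is $rN(1-1/D)^D\le rN/\mathrm e$. So with probability at least $1-2/\mathrm e$, there are at least $rN/2$ necklaces.

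Call a set $T$ of variables *small* if $|T|\le\beta rN$ and it has at most $r$ labels at every vertex. Say that $T$ satisfies $e=uw$ if it contains $(u,a)$ and $(w,\pi_e(a))$ for some $a$. Choosing one of its labels at random at each vertex shows that a small set satisfies at most a fraction $r^2q^{-\gamma}$ of the edges. By the Chernoff bound, a fixed small set satisfies at least $rN/4$ of the $rN$ samples with probability at most
$$(4\mathrm e r^2q^{-\gamma})^{rN/4}\le (q^{-\beta}/2)^{rN}.$$
There are at most $(2\mathrm e q/(\beta r))^{\beta rN}\le q^{\beta rN}$ small sets. So with probability at least $1-2/\mathrm e-2^{-rN}\ge1/4$, there are at least $rN/2$ necklaces and no small set satisfies $rN/4$ samples.

Assume this event, and suppose a feasible set $S$ has $|S|\le\beta rN$. Obtain $T$ from $S$ by removing the private vertices, and all variables at vertices where $S$ has more than $r$ labels. A private vertex belongs to one necklace, and a `Label Cover` vertex is involved in at most $r$ necklaces. So the removals affect at most $|S|\le rN/4$ necklaces. By Lemma 1, $T$ breaks a bead in each of the others. Thus the small set $T$ satisfies at least $rN/4$ samples, a contradiction.

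The optimum is therefore always at most $2N$ in the first case, and exceeds $\beta rN$ with probability at least $1/4$ in the second. A $(\beta r/2)$-approximation would distinguish the two cases after repetition. Both parts of the theorem hold with $\alpha=\gamma/16$. ∎

## 3 Approximation Algorithm for the `Partition-FVS` problem

We begin with some facts about cycle rank. The number $\nu(H)$ is the dimension of the binary cycle space of $H$. So it depends only on the set of cycles of $H$, and it does not increase when we pass to a subgraph. Put
$$\delta_H(v)=\nu(H)-\nu(H-v),$$
with $\delta_H(v)=0$ for $v\notin V(H)$. This is the dimension of the projection of the cycle space onto the edges at $v$. Hence $\delta_{H'}(v)\le\delta_H(v)$ whenever $H'\subseteq H$, and $\delta_H(v)\ge1$ exactly when $v$ lies on a cycle of $H$.

Let $\operatorname{core}(H)$ be obtained from $H$ by deleting all bridges and then all isolated vertices. It has the same cycles as $H$. We call a graph of this form a *core*. Write $d_H(v)$ for the degree of $v$. By the formula for $\nu$, the number $\delta_H(v)$ equals $d_H(v)$ minus the number of components of $H-v$ adjacent to $v$. In a core, each such component receives at least two edges from $v$. So every vertex of a core $H$ satisfies
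$$1\le d_H(v)/2\le\delta_H(v)\le d_H(v)-1. \tag{1}$$

Our relaxation is the following.

$$\min\sum_{v\in V}c_vx_v\qquad\qquad\text{(PFVS-LP)}$$
$$\sum_{v}\min\big(k,\delta_H(v)\big)\,x_v\ge k\quad\text{for all } i \text{ and all subgraphs } H\subseteq G_i\text{ with } k=\nu(H)-t_i>0 \tag{2}$$
$$0\le x_v\le1\quad\text{for all } v\in V$$

To see that (2) is valid, delete the vertices of a feasible set $S$ from $H$ one at a time. The cycle rank drops by at least $k$ in total, and by at most $\delta_H(v)$ when $v$ is deleted. So $\sum_{v\in S}\delta_H(v)\ge k$, and this remains true when each term is truncated at $k$.

We assume that the empty set is not feasible. For now, fix a solution $x$ of PFVS-LP, and write $X=\sum_vc_vx_v>0$ and $x(Q)=\sum_{v\in Q}x_v$. The algorithm has an integer parameter $m\ge2$. Put
$$\theta=\frac1{9m},\qquad A=\{v:x_v\ge\theta\}.$$

*Peeling.* Two edges of a core are *in series* if they lie on exactly the same cycles. This is an equivalence relation, and the two edges at a vertex of degree two are in series. A *strand* is the set of all degree-two vertices whose edges belong to one equivalence class. A cycle that meets a strand contains all of it.

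For each $i$, start with $H=\operatorname{core}(G_i-A)$. While $H$ has a strand $Q$ with $x(Q)\ge\theta$, record $Q$ and replace $H$ by $\operatorname{core}(H-Q)$. Let $\mathcal Q_i$ be the family of recorded strands, which are pairwise disjoint. Let $H_i$ be the final core, possibly empty, and let $k_i=\nu(H_i)-t_i$.

*The potential.* For $\tau\ge0$ let $V_\tau=\{v:c_v>\tau\}$, and define
$$\Psi_i(S)=\int_0^\infty\max\big(0,\ \nu(G_i[V_\tau\setminus S])-t_i\big)\,d\tau .$$
The integrand changes only at vertex costs, so $\Psi_i$ can be computed in polynomial time. Lemma 2 will show that it bounds the cost of repairing class $i$.

Put $k_i(S)=\nu(H_i-S)-t_i$. Class $i$ is *open* at $S$ if $k_i(S)>0$, and *closed* otherwise. A closed class stays closed as $S$ grows. Define
$$\varphi_i(S)=\begin{cases}\dfrac{mX}{\theta}\Big(1+\dfrac{k_i(S)}{k_i}\Big)^{6m}&\text{if } i\text{ is open at } S,\\[2mm] \Psi_i(S)&\text{if } i\text{ is closed at } S,\end{cases}\qquad\qquad\Phi(S)=\sum_i\varphi_i(S).$$

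---

**Algorithm 1:** Rounding for PFVS-LP

1. Set $S\leftarrow A$, and compute the cores $H_i$ by peeling.
2. **While** $\Phi(S)>X$, add to $S$ a vertex $v$ with $x_v>0$ that maximizes $\big(\Phi(S)-\Phi(S+v)\big)/c_v$.
3. **For** each $i$ separately, scan $V\setminus S$ in order of nonincreasing cost. Keep a vertex if, together with those already kept, it induces cycle rank at most $t_i$ in $G_i$. Otherwise put it in $R_i$.
4. Output $S\cup R_1\cup\dots\cup R_r$.

---

**Analysis of the Rounding Algorithm**

Step 3 guarantees that the output is feasible. We first bound the cost of this step.

**Lemma 2.** *In Step 3, $c(R_i)\le\Psi_i(S)$.*

*Proof.* Fix $\tau$. The set $V_\tau\setminus S$ is a prefix of the scan. Let $K$ be the set of its kept vertices, and suppose it has $p\ge1$ rejected vertices. Each rejected vertex $v$ lies on a cycle of $G_i[K+v]$. Adding one of them to $K$ raises the cycle rank to at least $t_i+1$, and adding each further one raises it by at least one. Hence $p\le\nu(G_i[V_\tau\setminus S])-t_i$. The lemma follows from $c(R_i)=\int_0^\infty|R_i\cap V_\tau|\,d\tau$. ∎

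Next we show that a closed class is cheap to repair. Let $X_i\le X$ be the sum of $c_vx_v$ over the vertices incident with $P_i$.

**Lemma 3.** *If $S\supseteq A$ and class $i$ is closed at $S$, then $\Psi_i(S)\le X_i/\theta$.*

*Proof.* Let $U\subseteq V\setminus A$, and write $H[U]$ for the subgraph of $H$ induced by $U\cap V(H)$. Consider a peeling step that removes a strand $Q$ from $H$. If $Q\not\subseteq U$, no cycle of $H[U]$ meets $Q$, so $\nu(H[U])$ does not change. If $Q\subseteq U$, deleting one vertex of $Q$ lowers $\nu(H[U])$ by at most one, and after that no cycle meets $Q$. Summing over the steps gives
$$\nu(G_i[U])\le\nu(H_i[U])+|\{Q\in\mathcal Q_i:Q\subseteq U\}|.$$
For $U=V_\tau\setminus S$, the first term on the right is at most $t_i$, because the class is closed. Integrating over $\tau$, we get
$$\Psi_i(S)\le\sum_{Q\in\mathcal Q_i}\min_{v\in Q}c_v\le\sum_{Q\in\mathcal Q_i}\frac1\theta\sum_{v\in Q}c_vx_v\le\frac{X_i}\theta .$$
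The last two inequalities use $x(Q)\ge\theta$ and the disjointness of the strands. ∎

We now come to the main lemma. Its right-hand side involves the original requirement $k_i$, however little of that requirement is left after deleting $S$.

**Lemma 4.** *Suppose $k_i>0$ and $x$ satisfies (2) for $H_i$. Then every set $S$ with $k_i(S)\ge0$ satisfies*
$$\sum_v\min\big(k_i,\ 3\delta_{H_i-S}(v)\big)\,x_v\ \ge\ (1-9\theta)\,k_i .$$

*Proof.* Write $H=H_i$, $k=k_i$ and $H'=\operatorname{core}(H-S)$, so that $\delta_{H-S}=\delta_{H'}$. Every vertex and every strand of $H$ has $x$-value less than $\theta$.

Let $J$ be the multigraph obtained from $H$ by contracting all edges of $H'$. We keep all other edges, including loops and parallel edges, and a loop contributes two to the degree. We call the vertices of $J$ *nodes*. Counting edges, vertices and components gives
$$\nu(J)=\nu(H)-\nu(H')\le k .$$
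Since $H$ has no bridge, $J$ has no node of degree one. Call a node of degree at least three a *branch node*.

Let $C$ be a component of $J$ with at least one edge. Then $\sum_{z\in C}(d_J(z)-2)=2\nu(C)-2$. Since $d\le3(d-2)$ for $d\ge3$, the branch nodes of $C$ have total degree at most $6\nu(C)$. If $C$ has branch nodes, its edges therefore split into at most $3\nu(C)$ paths, possibly closed, whose ends are branch nodes and whose inner nodes have degree two. Otherwise $C$ is a single cycle. Call these paths and cycles *segments*. In all, the branch nodes of $J$ have total degree at most $6k$, and there are at most $3k$ segments.

Two edges that meet at a node of degree two form an edge cut of $H$, so every cycle of $H$ uses both or neither. Hence all edges of a segment are in series in $H$.

Put $a(v)=d_H(v)-d_{H'}(v)$, where $d_{H'}(v)=0$ outside $H'$. The degree of a node is the sum of $a(v)$ over its vertices. We apply (1) to three types of vertices $v$ of $H$.

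- *$v$ lies in a branch node.* Then $\delta_H(v)\le d_{H'}(v)+a(v)\le2\delta_{H'}(v)+a(v)$. Over all such vertices, $\sum a(v)x_v\le6k\theta$.
- *$v\in V(H')$ lies in a node of degree at most two.* Then $a(v)\le2$, so $\delta_H(v)\le d_{H'}(v)+1\le3\delta_{H'}(v)$.
- *$v\notin V(H')$ is itself a node of degree two.* Then $\delta_H(v)=1$. The vertices of this type on one segment belong to one strand of $H$. So the vertices of this type have total $x$-value at most $3k\theta$.

Substituting these bounds in (2), we get
$$k\le\sum_v\min\big(k,\delta_H(v)\big)x_v\le\sum_v\min\big(k,3\delta_{H'}(v)\big)x_v+6k\theta+3k\theta. \qquad ∎$$

**Lemma 5.** *Let $S\supseteq A$. Then*
$$\sum_vx_v\big(\varphi_i(S)-\varphi_i(S+v)\big)\ge\rho\,\varphi_i(S),$$
*where $\rho=1$ if class $i$ is closed at $S$, and $\rho=(1-1/m)^2$ if it is open.*

*Proof.* Suppose the class is closed. Fix $\tau$ and let $H=G_i[V_\tau\setminus S]$. If $k=\nu(H)-t_i$ is positive, adding $v$ to $S$ lowers the integrand of $\Psi_i$ by exactly $\min(k,\delta_H(v))$. Otherwise the integrand stays zero. Applying (2) to $H$ and integrating over $\tau$ proves the claim.

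Suppose the class is open. For a vertex $v$, put $\delta=\delta_{H_i-S}(v)$ and $y_v=\min(1,3\delta/k_i)$. If adding $v$ closes the class, Lemma 3 gives $\varphi_i(S+v)\le X/\theta\le\varphi_i(S)/m$. Otherwise, since $k_i(S)\le k_i$,
$$\frac{\varphi_i(S+v)}{\varphi_i(S)}=\Big(1-\frac{\delta}{k_i+k_i(S)}\Big)^{6m}\le \mathrm e^{-3m\delta/k_i}\le \mathrm e^{-my_v}\le1-\Big(1-\frac1m\Big)y_v .$$
The last step uses convexity on $[0,1]$ and $\mathrm e^{-m}\le1/m$. In both cases $\varphi_i$ drops by at least $(1-1/m)\,y_v\,\varphi_i(S)$. By Lemma 4, $\sum_vx_vy_v\ge1-9\theta=1-1/m$. ∎

**Theorem 3.** *With $m=2+\lfloor\sqrt{\ln r}\rfloor$, Algorithm 1 runs in polynomial time and outputs a feasible set of cost at most $\big(\ln r+O(1+\sqrt{\ln r})\big)X$. If all $t_i=0$, then with $m=2$ the cost is at most $(\ln\Delta+23)X$.*

*Proof.* Let $\rho=(1-1/m)^2$. Sum Lemma 5 over the classes and compare with $\sum_v c_vx_v=X$. This shows that the vertex $v$ chosen in Step 2 satisfies
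$$c_v\le\frac X\rho\cdot\frac{\Phi(S)-\Phi(S+v)}{\Phi(S)} .$$
In particular $v\notin S$, so there are at most $|V|$ iterations.

In the final iteration the last fraction is at most $1$. In every earlier iteration it is at most $\ln\big(\Phi(S)/\Phi(S+v)\big)$, and $\Phi(S+v)>X$. So if $\Phi(A)\le MX$ with $M\ge1$, Step 2 costs at most $(1+\ln M)X/\rho$.

An open class has potential greater than $X$, so all classes are closed when Step 2 ends. By Lemma 2, Step 3 then costs at most $\Phi(S)\le X$. Since $c(A)\le9mX$, the total cost is at most
$$\Big(9m+1+\frac{1+\ln M}{\rho}\Big)X. \tag{3}$$

By Lemma 3 and the definition of $\varphi_i$, we may take $M=9m^22^{6m}r$. Then (3) is $\big((1+O(1/m))\ln r+O(m)\big)X$, which proves the first claim.

Now suppose all $t_i=0$. If some $k_i$ were positive, Lemma 4 with $S=V$ would give $0\ge(1-9\theta)k_i>0$. So every class is closed from the start, and we may take $\rho=1$. Also $\Phi(A)\le\sum_iX_i/\theta\le9m\Delta X$. Thus (3) becomes
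$$\big(\ln\Delta+9m+2+\ln(9m)\big)X, \tag{4}$$
and $m=2$ gives the second claim. ∎

**Solving the LP Relaxation.** As in [4], we do not need to separate over all of (2). The analysis uses (2) only for the graphs $H_i$, and for the graphs $G_i[V_\tau\setminus S]$ with $S$ visited in Step 2. These are polynomially many inequalities, and we check each one when it arises. (The point $x=0$ violates (2) for some $H=G_i$.) So for any $x\in[0,1]^V$, in polynomial time we find either a violated inequality or a solution with the cost bound of Theorem 3.

For an integer $\Gamma$, add the constraint $\sum_vc_vx_v\le\Gamma$ and run the ellipsoid method [11] with this procedure as its oracle. Stop as soon as a solution is found. If this never happens, the method concludes in polynomial time that the polytope is empty, and so $\Gamma<\mathrm{OPT}$. Binary search over $0\le\Gamma\le c(V)$ finds a successful $\Gamma$ with $\Gamma-1<\mathrm{OPT}$. This proves the following.

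**Corollary 1.** *`Partition-FVS` has a deterministic polynomial time algorithm with ratio $\ln r+O(1+\sqrt{\ln r})$, and with ratio $\ln\Delta+23$ when all $t_i=0$.*

### 3.1 Extensions

**Block graphs:** It remains to give the algorithm for the second case of the classification.

**Theorem 4.** *Let $\Pi$ be a fixed admissible property that contains $K_2$ and consists of block graphs. Then `Partition-Π-Deletion` has a deterministic polynomial time $(\ln\Delta+O_\Pi(1))$-approximation.*

*Proof.* Since $\Pi$ is determined by its blocks, it consists either of all block graphs or, for some $h$, of the block graphs without $K_h$. We use the valid inequalities $x(K)\ge1$ for each set $K$ that induces a diamond in some $G_i$. In the second case we also use them for the sets that induce $K_h$, and we choose the constant $m\ge2$ so that $9m\ge h$. If $x$ satisfies these inequalities, none of these induced subgraphs remains in any $G_i-A$.

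In a graph with no induced diamond, the common neighbors of the ends of an edge are pairwise adjacent. So each edge of $G_i-A$ lies in exactly one maximal clique. Following [1], let $B_i$ be the bipartite incidence graph between $V\setminus A$ and the maximal cliques of $G_i-A$ with at least two vertices. We claim that for $A\subseteq S\subseteq V$, the graph $G_i-S$ is a block graph if and only if $B_i-S$ is a forest. Recall that a graph is a block graph exactly when every cycle spans a clique.

Suppose $B_i-S$ is a forest, and let $v_1\dots v_\ell$ be a cycle of $G_i-S$. Let $Z_j$ be the maximal clique containing $v_jv_{j+1}$. The closed walk $v_1Z_1\dots v_\ell Z_\ell$ in this forest visits each $v_j$ only once. Hence $Z_{j-1}=Z_j$ for all $j$, and the cycle spans a clique.

Conversely, suppose $v_1Z_1\dots v_\ell Z_\ell$ is a cycle of $B_i-S$. Two maximal cliques share at most one vertex, so $\ell\ge3$ and $v_1\dots v_\ell$ is a cycle of $G_i-S$. If it spanned a clique, we would have $Z_1=Z_2$. This proves the claim.

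Now run Algorithm 1 on $B_1,\dots,B_r$ with all $t_i=0$. Give each clique node $x$-value zero and a cost larger than every vertex cost. Step 2 never picks a clique node. Step 3 scans the clique nodes first and keeps them all, since they are pairwise nonadjacent. So the output is a subset of $V$ containing $A$. It is feasible by the claim, and its cost is bounded by (4).

Finally, if $S^*$ is feasible then so is $S^*\cup A$, and hence every $B_i-S^*$ is a forest. So every inequality (2) that we check on a subgraph of $B_i$ is valid for the original problem. The ellipsoid argument applies as before. ∎

Theorems 1, 2 and 4 together give the classification stated in the introduction.

**Overlapping classes:** The algorithms use only the individual graphs $G_i$. Corollary 1 and Theorem 4 therefore hold even when an edge may belong to several classes.

## 4 Conclusion

The logarithmic guarantee for `Partition-VC` extends from counting edges to counting independent cycles, with the optimal leading constant. Among admissible properties, it extends exactly to those that consist of block graphs, unless P=NP.

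Three questions remain. Our linear lower bound needs $\Pi$ to contain all cycles. For the other hard properties, such as having no cycle longer than four, we prove only $r^{\Omega(1)}$, and we do not know whether the bound is linear there too. We have not classified properties that are not determined by their blocks, such as bounded pathwidth. Finally, we do not know whether the ratio $\ln r+O(1)$ can be achieved for `Partition-FVS` with arbitrary $t_i$.
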